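# Coherent Shadow Descent: Training Parametrized Quantum Circuits with Fewer Runs of the Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a Parametrized Quantum Circuit (PQC) with $d$ parameters must be run to reach an $\varepsilon$-stationary point. Stochastic Shadow Descent (SSD) needs $O(Ld/\varepsilon^4)$ circuit evaluations, where $L\le d$ is the smoothness constant. Gradient descent with the optimal coherent gradient estimator needs $\tilde O(Ld/\varepsilon^3)$ runs. We introduce Coherent Shadow Descent (CSD), which needs
$$\tilde O\big(\min\{\sqrt L\,d\,\varepsilon^{-3},\ d^{5/4}\varepsilon^{-5/2},\ d^{3/2}\varepsilon^{-2}\}\big)$$
runs of the ansatz, counting every shot and every coherent repetition. CSD measures gradient differences with Gaussian errors, reuses them over many iterations, and adds classical noise that makes the reused errors independent. For optimizers that do not more than double the initial gap in expectation, we prove that $\tilde\Omega(d/\varepsilon^2)$ runs are necessary, and $\tilde\Omega(d^{3/2}/\varepsilon^2)$ at high precision. In that regime CSD is optimal up to logarithms.

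## 1. Introduction

Training a PQC is expensive because its derivatives have to be measured. The Parameter-Shift Rule (PSR) takes $2d$ circuits per gradient. Pramanik and Chandra [1] proposed SSD, which instead measures one random projection, or *shadow*, of the gradient with an ancilla-controlled Inner Product Circuit (IPC). Their main theorem gives an $\varepsilon$-stationary point after
$$O\big(Ld\Delta(\varepsilon^{-2}+\eta^2\varepsilon^{-4})\big)$$
circuit evaluations, where $\Delta$ is the initial gap and $\eta^2$ is the variance of a measured shadow. We lower the dependence on both $d$ and $\varepsilon$ for the same objectives. Our circuits also use the inverse ansatz and keep their ancillas coherent across runs, as in Gilyén, Arunachalam and Wiebe [2]. We also improve on the bound that [2] gives in that model.

Section 1.1 fixes the setting, Section 2 lists the results, and Section 3 discusses earlier methods. We build the circuits in Section 4 and analyze CSD in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

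### 1.1 Problem-Setting and Assumptions

The objective is
$$f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad |\psi(\theta)\rangle=\prod_{j=1}^d V_je^{-i\theta_j\sigma_j/2}|\iota\rangle,\tag{1}$$
with fixed unitaries $V_j$, Pauli operators $\sigma_j$ and minimum $f^*$. The half-angles match the form of the PSR used in [1].

We normalize $H$ to be a Hermitian unitary. With the usual ancillas, this covers every real combination of Pauli strings with total weight at most 1. Iterating the PSR shows that **every partial derivative of $f$, of every order, lies in $[-1,1]$**.

**Assumption 1.** We know $L\le d$ and $\Delta\le2$ such that $f$ is $L$-smooth and $f(\theta^{(0)})-f^*\le\Delta$. The values $L=d$, $\Delta=2$ always qualify.

**Assumption 2.** The circuit preparing $|\psi(\theta)\rangle$ can be run forwards or backwards, with its angles controlled by ancillas. One such run, together with at most one controlled use of $H$, is a *pass*. Cost is measured in passes.

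**Definition 1.** A random point $\theta$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla f(\theta)\|^2\le\varepsilon^2$. It is *stable* if $\mathbb Ef(\theta)-f^*\le2\Delta$.

Throughout, $d\ge2$ and $0<\varepsilon\le1$. Let $\lambda$ be the least even integer above $C_0\log(2d/\varepsilon)$, for a large constant $C_0$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\lambda$. A quantity is *negligible* if it is $e^{-\Omega(\lambda)}$. For large $C_0$, such quantities absorb the fixed powers of $d/\varepsilon$ that occur below.

## 2. Main Contributions

First, we show that CSD finds a stable $\varepsilon$-stationary point with $\tilde O(L\Delta/\varepsilon^2)$ single-shot circuits (Theorem 1). These circuits contain many passes, so the fair comparison is by total passes. For constant $\Delta$ it reads as follows.

| Method | Passes | At $L=d$ |
|---|---|---|
| SSD [1], granting $\eta=1$ from one shot | $Ld/\varepsilon^4$ | $d^2/\varepsilon^4$ |
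| SSD [1], with shots counted | $Ld^3/\varepsilon^4$ | $d^4/\varepsilon^4$ |
| Single-shot coordinate descent [4, 5] | $d^2/\varepsilon^4$ | $d^2/\varepsilon^4$ |
| Gradient descent with [2] | $Ld/\varepsilon^3$ | $d^2/\varepsilon^3$ |
| **CSD** | $d\varepsilon^{-3}\min\{L,\varepsilon\sqrt d,\varepsilon^2d\}^{1/2}$ | $\min\{d^{5/4}/\varepsilon^{5/2},\,d^{3/2}/\varepsilon^2\}$ |

Second, we prove lower bounds for every quantum algorithm with stable output, even one that knows the whole ansatz (Theorem 2). The exponent of $\varepsilon$ in $d^{3/2}/\varepsilon^2$ cannot be improved, and at high precision neither can the exponent of $d$.

## 3. Motivation

The variance $\eta^2$ in the bound for SSD depends on the dimension.

**Proposition 1.** *With $S$ shots per IPC, the estimator of [1] has $\eta^2\ge d(d-1)/(2S)$.*

*Proof.* For a direction $v$, one shot returns $\pm v_i$ with $i$ uniform. Its mean is $d^{-1}\sum_iv_if(\theta\pm\frac\pi2e_i)$. Averaged over $v\sim\mathcal N(0,I)$, its second moment is 1 and its squared mean is at most $1/d$. The estimator is $d/2$ times the difference of two independent sample means. ∎

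This gives the second row of the table. The third row is the standard descent bound for random coordinate steps of size $\varepsilon^2/d$. The fourth uses the refinement in [2] of Jordan's algorithm [3], which estimates a gradient to Euclidean error $\varepsilon$ with $\tilde O(d/\varepsilon)$ passes. That cost is optimal for one gradient [2, §1.7], so further savings must come from how gradients are used.

Among more recent works, Coyle et al. [6] analyze directional estimators under a shot budget. Nguyen, Mukherjee and Phan [7] obtain an $\varepsilon^{-3}$ rate by variance reduction, counting function evaluations and treating $d$-dependent smoothness constants as fixed. Sidford and Zhang [8] reach $\varepsilon^{-5/2}$ with a quantum oracle for mean-square-smooth stochastic gradients. The lower bounds of [9] concern derivative oracles in high dimension, and those of [10] concern barren plateaus and global search.

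Our starting point is that the coherent cost of a gradient *difference* is proportional to the distance moved divided by the error. It therefore pays to make a few precise measurements and reuse them. Two obstacles arise:

- A reused error becomes correlated with the iterates, and then acts as a bias. We remove the correlation by adding noise.
- Noisy iterates move far. We show that only their drift has to be paid for, and we monitor the drift with shadows.

## 4. Estimating Gradient Differences with Quantum Circuits

Let $h=e^{-\lambda}$ and $\mathcal G=h\mathbb Z\cap[-\sqrt\lambda,\sqrt\lambda]$. Let $\mu(x)\propto e^{-\|x\|^2/2}$ be a distribution on $\mathcal G^D$, where $D\le d$. A *phase of weight $W$* is a function $\Phi(x)=\sum_ia_i(x)f(\theta_i(x))$, with known real coefficients and points, such that $\sum_i|a_i(x)|\le W$. Algorithm 1 is Jordan's circuit with a Gaussian pointer state, as also used in [11].

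> **Algorithm 1: Gaussian Phase Circuit, $\mathrm{GPC}(\Phi,s)$**
> 1. Prepare $\sum_x\sqrt{\mu(x)}\,|x\rangle$ and apply $e^{i\Phi(x)/(2s)}$.
> 2. Measure each coordinate in the Fourier basis $\{\sum_xe^{ipx}|x\rangle\}$. Here $p\in[-\pi/h,\pi/h)$ ranges over a grid of spacing $2\pi/(h|\mathcal G|)$ with an independent uniform offset.
> 3. **Output** the vector $2sp$.

**Proposition 2.** *Let $\Phi$ have weight $W$, let $\|g\|_\infty\le2d$, and let $s\ge(\varepsilon/2d)^{O(1)}$. Suppose $\Phi(x)-\langle g,x\rangle$ is negligible outside a set of $\mu$-measure $\delta$. Then $\mathrm{GPC}(\Phi,s)$ takes $O(W/s+\lambda)$ passes. Up to a negligible term, its output is within total variation $2\sqrt\delta$ of $\mathcal N(g,s^2I)$.*

*Proof.* Running the ansatz, $H$ and the inverse ansatz gives a unitary with top-left entry $f(\theta)$. A linear combination of unitaries therefore has $\mathrm{diag}(\Phi/W)$ as its top-left block, and takes two passes.

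If a Hermitian $A$ is such a block, then $e^{i\tau A}$ can be implemented to error $\delta'$ with $O(|\tau|+\log(1/\delta'))$ controlled uses of the unitary and its inverse, and $O(1)$ more ancillas [12]. This gives the cost.

Replacing $\Phi(x)$ by $\langle g,x\rangle$ changes the state by at most $2\sqrt\delta$ plus a negligible amount, and makes it a product state. A coordinate with amplitudes $\chi(x)$ yields $p$ with density $\frac h{2\pi}|\sum_x\chi(x)e^{-ipx}|^2$. Extending its Gaussian amplitudes to $h\mathbb Z$ has a negligible effect, by Parseval's identity. Poisson summation then gives the density
$$\sqrt{2/\pi}\,\Big(\sum_{k\in\mathbb Z}e^{-(p-g_j/(2s)+2\pi k/h)^2}\Big)^2 .$$
Since $|g_j|/(2s)\le1/h$, this is negligibly far from $\mathcal N(g_j/(2s),1/4)$. ∎

The next statement separates random displacements from arbitrary ones. It extends the random-direction estimates of [2], and its uniformity in $v$ is essential. Call a random vector *subnormal* if its coordinates are independent and symmetric, with even moments at most those of $\mathcal N(0,1)$.

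**Proposition 3.** *Fix $\theta\in\mathbb R^d$ and let $z,x$ be independent subnormal vectors. Except with negligible probability,*
$$|f(\theta+v+rz+ux)|\le4$$
*simultaneously for all complex $v,r,u$ with $\|v\|_1+\sqrt{d\lambda}\,(|r|+|u|)\le1/6$.*

*Proof.* Let $X$ be a derivative of $f$ at $\theta$ of order $k\ge1$, taken $a$ times along $z$, $b$ times along $x$, and otherwise along coordinate axes. Put $q=k\lambda$ and expand $X^q$. All partial derivatives lie in $[-1,1]$ and all mixed moments are nonnegative. Hence
$$\mathbb EX^q\le\mathbb E\Big(\sum_jz_j\Big)^{aq}\,\mathbb E\Big(\sum_jx_j\Big)^{bq}\le(k\sqrt{d\lambda})^{(a+b)q}.$$
So $|X|\le e(k\sqrt{d\lambda})^{a+b}$ except with probability $e^{-k\lambda}$. There are at most $(d+2)^k$ such derivatives of order $k$, so these bounds all hold except with negligible probability.

On that event, the $k$th Taylor term of the entire function $f$ is at most $e(k/6)^k/k!\le e(e/6)^k$. The series is therefore bounded by 4. ∎

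Let $\xi_0,\dots,\xi_\lambda$ be the Chebyshev nodes in $[-1,1]$, with Lagrange polynomials $p_a$. On $[-1,1]$ we have $|p_a|\le2$, so $|p_a'|\le2\lambda^2$ by Markov's polynomial inequality. With $\rho=1/(48\lambda\sqrt d)$ and $0<\tau\le1$, define
$$\Phi_\theta(x)=\frac1\rho\sum_bp_b'(0)f(\theta+\xi_b\rho x),\qquad
\Phi_{\theta,w,\tau}=\sum_a\big(p_a(\tau)-p_a(0)\big)\Phi_{\theta+\xi_aw/\tau}.$$
Their weights are $\tilde O(\sqrt d)$ and $\tilde O(\tau\sqrt d)$.

**Proposition 4.** *Suppose $\varphi(r,u)=f(\theta+rw/\tau+u\rho x)$ is bounded by 4 for complex $|r|,|u|\le4$. Then, up to negligible errors,*
$$\Phi_\theta(x)=\langle\nabla f(\theta),x\rangle,\qquad\Phi_{\theta,w,\tau}(x)=\langle\nabla f(\theta+w)-\nabla f(\theta),x\rangle.$$

*Proof.* The right-hand sides are $\partial_u\varphi(0,0)/\rho$ and $(\partial_u\varphi(\tau,0)-\partial_u\varphi(0,0))/\rho$. Both formulas are exact for polynomials of degree at most $\lambda$ in each variable. By Cauchy's estimates, dropping the other Taylor terms changes $\varphi$ and $\partial_u\varphi$ by $O(\lambda4^{-\lambda})$ on $[-1,1]^2$. ∎

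## 5. Coherent Shadow Descent

CSD assembles gradients from differences, as SPIDER does [13]. It arranges them in a binary tree, as in private counting and private optimization [14, 15]. Set
$$\alpha=1/L,\qquad T=\lceil4\Delta/(\alpha\varepsilon^2)\rceil,\qquad\ell=\lceil\log_2T\rceil+1.$$
If $T=1$, then $\|\nabla f(\theta^{(0)})\|^2\le2L\Delta\le\varepsilon^2$ and we return $\theta^{(0)}$. Otherwise $\alpha T\le8\Delta/\varepsilon^2$ and $\Delta>\varepsilon^2/(4d)$.

For $t\ge1$, let $n_t$ be the largest power of two dividing $t$, and let $t^-=t-n_t$. Put $n_0=T$ and $I_t=[t,t+n_t)$. Define
$$g_0=\nabla f(\theta^{(0)}),\qquad g_t=\nabla f(\theta^{(t)})-\nabla f(\theta^{(t^-)}).$$
For $t<T$, the indices $u$ with $t\in I_u$ are $t,t^-,(t^-)^-,\dots,0$. There are at most $\ell$ of them, and their $g_u$ sum to $\nabla f(\theta^{(t)})$. Call $t$ *short* if $\alpha n_t\le1$, and put
$$s_t^2=\frac{\varepsilon^2}{8\ell d\min\{1,\alpha n_t\}}.$$

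> **Algorithm 2: Coherent Shadow Descent (CSD)**
>
> Draw $\zeta_1,\dots,\zeta_\lambda$ uniformly from $\{\pm1\}^d$. For $t=0,\dots,T-1$:
> 1. Set $\tau_0=1$, and $\tau_t=\min\{1,\,96\alpha\sqrt{d\lambda}\sum_{i=t^-}^{t-1}G_i\}$ for $t\ge1$.
> 2. Set $\Phi_0=\Phi_{\theta^{(0)}}$. For $t\ge1$, set $\Phi_t=\Phi_{\theta^{(t)}}-\Phi_{\theta^{(t^-)}}$ if $\tau_t=1$, and $\Phi_t=\Phi_{\theta^{(t^-)},\,\theta^{(t)}-\theta^{(t^-)},\,\tau_t}$ otherwise.
> 3. Measure $Y_t\leftarrow\mathrm{GPC}(\Phi_t,s_t)$ with $D=d$.
> 4. For each $j$, measure the shadow $y_{t,j}\leftarrow\mathrm{GPC}(x\mapsto x\Phi_t(\zeta_j),\,\varepsilon/\sqrt{\ell\lambda})$ with $D=1$. Set $G_t=3\varepsilon+2\max_j|\sum_{u:t\in I_u}y_{u,j}|$.
> 5. If $t$ is short, draw $n_t$ independent $\mathcal N(0,n_ts_t^2I)$ vectors and subtract their average, giving $(W_{t,i})_{i\in I_t}$. Otherwise set $W_{t,i}=0$.
> 6. Update $\theta^{(t+1)}=\theta^{(t)}-\alpha\sum_{u:t\in I_u}(Y_u+W_{u,t})$.
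>
> **Output** $\theta^{(t)}$ for a uniform $t\in\{0,\dots,T-1\}$.

### 5.1 Convergence of CSD

**Theorem 1.** *Under Assumptions 1 and 2, CSD returns a stable $\varepsilon$-stationary point. It executes $\tilde O(L\Delta/\varepsilon^2)$ circuits, once each. Its expected total number of passes is*
$$\tilde O\left(\frac d\varepsilon+\Delta\min\left\{\frac{\sqrt L\,d}{\varepsilon^3},\ \frac{d^{5/4}}{\varepsilon^{5/2}},\ \frac{d^{3/2}}{\varepsilon^2}\right\}\right).$$

*Proof.* We first analyze an *ideal run*. In it, $Y_t=g_t+s_tZ_t$ with independent standard Gaussian vectors $Z_t$, and $y_{t,j}$ is $\langle g_t,\zeta_j\rangle$ plus independent $\mathcal N(0,\varepsilon^2/(\ell\lambda))$ noise.

*Step 1: the reused errors become independent.* Let $u$ be short. In each coordinate, the Gaussian sequence $(s_uZ_u+W_{u,i})_{i\in I_u}$ has covariance
$$s_u^2\mathbf 1\mathbf 1^\top+n_us_u^2\big(I-\mathbf 1\mathbf 1^\top/n_u\big)=\frac{\varepsilon^2}{8\ell d\alpha}I.$$
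This is the Brownian-bridge decomposition of a Gaussian random walk. Thus
$$\theta^{(t+1)}=\theta^{(t)}-\alpha\big(\nabla f(\theta^{(t)})+b_t+e_t\big),\tag{2}$$
where $e_t$ collects the errors of the short indices and $b_t$ those of the others.

The $e_t$ are independent of one another and of the whole sequence $(b_t)$. Each $e_t$ and $b_t$ is a centered isotropic Gaussian. Their coordinate variances are at most $\varepsilon^2/(8d\alpha)$ and $\varepsilon^2/(8d)$, respectively. The iterates and these errors are independent of the $\zeta_j$.

*Step 2: descent.* Smoothness gives
$$f\big(\theta-\alpha(\nabla f(\theta)+b)\big)\le f(\theta)-\tfrac\alpha2\|\nabla f(\theta)\|^2+\tfrac\alpha2\|b\|^2.$$
The Laplacian of $f$ is at most $d$. By the heat equation, adding independent $\mathcal N(0,\sigma^2I)$ noise raises $\mathbb Ef$ by at most $\sigma^2d/2$. Hence
$$\mathbb Ef(\theta^{(t+1)})\le\mathbb Ef(\theta^{(t)})-\tfrac\alpha2\mathbb E\|\nabla f(\theta^{(t)})\|^2+\alpha\varepsilon^2/8.$$
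Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\tfrac34\varepsilon^2,\qquad\max_{t<T}\mathbb Ef(\theta^{(t)})-f^*\le\tfrac32\Delta.\tag{3}$$

*Step 3: the shadows track the gradient norm.* For fixed $g$, the Paley–Zygmund inequality gives $|\langle g,\zeta_j\rangle|\ge\|g\|/2$ with probability at least $3/16$. Hoeffding's inequality gives $|\langle g,\zeta_j\rangle|\le\sqrt\lambda\|g\|$ except with negligible probability. Each accumulated shadow error has variance at most $\varepsilon^2/\lambda$. Thus, except with negligible probability, for all $t$,
$$\varepsilon+\|\nabla f(\theta^{(t)})\|\le G_t\le5\varepsilon+2\sqrt\lambda\|\nabla f(\theta^{(t)})\|,\qquad\|b_t\|\le\sqrt\lambda\,\varepsilon.\tag{4}$$

*Step 4: the circuits reproduce the ideal run.* For $t\ge1$, use (2) to write $\theta^{(t)}-\theta^{(t^-)}=v+\kappa z$, where
$$v=-\alpha\sum_{i=t^-}^{t-1}\big(\nabla f(\theta^{(i)})+b_i\big),\qquad\kappa z=-\alpha\sum_{i=t^-}^{t-1}e_i.$$
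Here $z$ is standard Gaussian and independent of $\theta^{(t^-)}$. Since $\alpha d\ge1$, we have $\kappa\le\varepsilon\sqrt{\alpha n_t/d}\le\alpha n_t\varepsilon$. If (4) holds and $\tau_t<1$, then
$$\|v\|_1\le\tau_t/96,\qquad\kappa\sqrt{d\lambda}\le\tau_t/96.$$

Let $x$ be a fresh sample from $\mu$, or one of the $\zeta_j$. Apply Proposition 3 at $\theta^{(t^-)}$ to $z$ and $x/\sqrt\lambda$. Its conclusion is uniform, so $v$ and $\tau_t$ may depend on $z$ and $x$. We have
$$\frac4{\tau_t}\big(\|v\|_1+\kappa\sqrt{d\lambda}\big)+4\rho\lambda\sqrt d\le\frac16,$$
so Proposition 4 makes $\Phi_t(x)-\langle g_t,x\rangle$ negligible. When $\tau_t=1$, apply the two propositions at each endpoint, with $w=0$.

The exceptional measure $\delta$ in Proposition 2 therefore has negligible expectation at every call of the ideal run. Couple the real and ideal runs until their first disagreement. Their total variation distance is at most the sum over calls of $2\sqrt{\mathbb E\delta}$ and negligible terms, so it is negligible.

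Now $\|\nabla f\|^2\le d$, $|f|\le1$, and every run has at most $(2d/\varepsilon)^{O(1)}$ passes. The slack in (3) thus proves stationarity and stability, and it suffices to bound the cost of the ideal run.

*Step 5: cost.* Since $s_t\le\varepsilon$, iteration $t$ uses $\lambda+1$ circuits and
$$\tilde O\big(1+\tau_t\sqrt d/s_t\big)=\tilde O\Big(1+\tau_t\frac d\varepsilon\min\{1,\alpha n_t\}^{1/2}\Big)$$
passes. For $t=0$ this is $\tilde O(d/\varepsilon)$.

Fix a power of two $n$ and put $a=\alpha n\ge1/L$. The intervals $[t^-,t)$ with $n_t=n$ are disjoint. By $\tau_t\le1$, (3) and (4),
$$\mathbb E\sum_{t\ge1:\,n_t=n}\tau_t\le\tilde O\big(\alpha T\min\{1/a,\ \varepsilon\sqrt d\}\big).$$
Apart from the additive $\tilde O(1)$ per iteration, these indices cost
$$\tilde O(\Delta d/\varepsilon^3)\cdot\min\{1,a\}^{1/2}\min\{1/a,\ \varepsilon\sqrt d\}.$$
The product of the two minima is at most each of $a^{-1/2}\le\sqrt L$, $(\varepsilon\sqrt d)^{1/2}$ and $\varepsilon\sqrt d$. There are at most $\ell$ values of $n$. The remaining $\tilde O(T)=\tilde O(L\Delta/\varepsilon^2)$ passes are dominated by all three terms. ∎

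The circuits can be made either shallow or narrow.

**Corollary 1.** *(a) Theorem 1 holds with circuits whose depth is $O(\lambda)$ passes. (b) With one copy of the main register and $O(\lambda)$ ancillas, $\tilde O(d^{3/2}/\varepsilon+\Delta d^2/\varepsilon^2)$ expected passes suffice.*

*Proof.* (a) Split $e^{i\Phi/(2s)}$ into $\lceil W/s\rceil$ equal diagonal factors, each taking $O(\lambda)$ passes. Fan out $|x\rangle$, apply the factors in parallel, and undo the fan-out. This device also underlies parallel amplitude estimation [16].

(b) Measure coordinate $j$ of $Y_t$ with $D=1$ and the phase $x\Phi_t(\sqrt d\,\mathbf e_j)/\sqrt d$, where $\mathbf e_j$ is the $j$th unit vector. This phase has weight $\tilde O(\tau_t)$. Since $\|4\rho\sqrt d\,\mathbf e_j\|_1\le1/12$, Step 4 applies with this probe absorbed into $v$. Iteration $t$ now costs $\tilde O(d+\tau_td/s_t)$, and Step 5 gives the claim. ∎

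## 6. Hard Instances and Lower Bounds

A barren plateau may be full of high-energy stationary points, and stability rules out jumping to one. SSD is itself stable when stopped at the time prescribed in [1], since each of its steps raises $\mathbb Ef$ by at most $L\alpha^2d\eta^2/2\le\alpha\varepsilon^2/4$.

**Theorem 2.** *There is $c_*>0$ such that the following holds for all large $d$ and $e^{-d^{c_*}}\le\varepsilon\le1$. There are an ansatz (1), a point $\theta^{(0)}$, a number $\Delta$ and a family of observables satisfying Assumption 1 with $L=d$, on which every quantum algorithm returning a stable $\varepsilon$-stationary point needs $\tilde\Omega(d/\varepsilon^2)$ expected uses of $H$ in the worst case. If also $\varepsilon\le e^{-\log^4d}$, the bound is $\tilde\Omega(d^{3/2}/\varepsilon^2)$.*

We prove the second claim first. The landscape is a corridor with $\tilde\Theta(\sqrt d/\varepsilon)$ locks. Each key is encoded in a weak gradient, which is visible only to the holder of an adjacent key or of that key itself.

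Notation in this section is local. Let $n=d/\lambda^{O(1)}$ be a power of two and $R=\lfloor\sqrt n/(\varepsilon\lambda^{O(1)})\rfloor$, with exponents fixed in Section 6.3. For small $c_*$, we have $n\ge\sqrt d$, and every power of $\lambda$ used below is $o(\sqrt n)$.

Call a function *regular* if its derivatives of order $j$ are at most $C^{j+1}(j!)^2$ for a constant $C$. The usual cutoffs built from $e^{-1/t}$ are regular, as are products and compositions of boundedly many regular functions. Integration by parts bounds the Fourier coefficients of a periodic regular function by $O(e^{-\Omega(\sqrt{\|k\|_\infty})})$.

Consequently, on a fixed box in $O(1)$ variables, a regular function is within any prescribed inverse power of $n$, in $C^1$, of a polynomial of degree $O(\log^2n)$ with absolute coefficient sum $e^{O(\log^2n)}$. To see this, cut the function off, truncate its Fourier series and Taylor-expand the exponentials.

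### 6.1 A potential that decodes

**Proposition 5.** *There are a constant $\beta>0$, a code $\mathcal C\subseteq\{\pm1\}^n$, and maps $\mathrm{key}:\mathcal C\to\{\pm1\}^\lambda$ and $\mathrm{Dec}:\mathbb R^n\to[-1,1]^\lambda$ such that:*

*(a) For uniform $c\in\mathcal C$, $\mathrm{key}(c)$ is uniform and independent of any $n/20$ coordinates of $c$.*

*(b) $\mathrm{Dec}$ is $O(\sqrt{\lambda/n})$-Lipschitz, and $\mathrm{Dec}(y)=\mathrm{key}(c)$ whenever $c\in\mathcal C$ and $\|y-c\|^2\le\beta n/16$.*

*(c) $\mathrm{Dec}$ is computed by $O(\lambda n)$ gates in depth $O(\log n)$. The gates come from a fixed finite list of regular functions with bounded fan-in and values in $[-2,2]$.*

*Proof.* We use the expander codes of Sipser and Spielman [17]. For a large odd constant $k$ and a small $\beta$, there is a $(k,2k)$-biregular graph on $n$ bits and $n/2$ checks in which every set $U$ of at most $8\beta n$ bits has at least $15k|U|/16$ neighbors. Let $\mathcal C$ consist of the words whose product over every check is 1. Its dimension is at least $n/2$.

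Put $\mathrm{key}(z)_i=\prod_{j\in S_i}z_j$ for uniformly random sets $S_i$. The product of at most $n/20$ given coordinates and a given nonempty set of key bits is constant on $\mathcal C$ with probability at most $2^{-n/2}$. There are at most $2^{0.29n+\lambda}$ such products. So some choice of the $S_i$ gives them all mean zero, which proves (a).

Take regular functions $\sigma:\mathbb R\to[-1,1]$ and $\Psi:\mathbb R\to[0,1]$ as follows. We require $\sigma(y)=\mathrm{sign}(y)$ for $|y|\ge1/2$, $\Psi=0$ below $1-\beta$, and $\Psi=1$ above $1-\beta/2$. Set $s=\sigma(y)$ and $z=\sigma(s)$ coordinatewise. Apply $\log_2n+1$ parallel rounds of
$$z_j\leftarrow\mathrm{Maj}_{a\sim j}\prod_{i\sim a,\,i\ne j}z_i,$$
where $a$ ranges over checks and Maj is the multilinear extension of majority. Define
$$\mathrm{Dec}(y)=\mathrm{key}(z)\,\Psi(\langle s,z\rangle/n)\prod_a\Psi\Big(\prod_{i\sim a}z_i\Big).$$
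All intermediate values lie in $[-1,1]$. Binary trees of products and averages, cut off outside that range, give (c).

Suppose $\langle s,c\rangle\ge(1-2\beta)n$ for some $c\in\mathcal C$. Initially the set $B=\{j:z_j\ne c_j\}$ has size at most $4\beta n$. A bit is wrong after a round only if at least half its checks contain another bit of $B$.

Suppose $B\ne\emptyset$ and a set $S$ of $\lfloor|B|/2\rfloor+1$ bits is wrong after the round. Then at least $k|S|/2$ edges from $U=B\cup S$ enter checks with two or more neighbors in $U$. Expansion allows only $k|U|/8\le k|B|/4$ such edges, a contradiction. So $|B|$ at least halves in each round, and finally $z=c$. In particular, $c$ is unique.

Conversely, suppose $\mathrm{Dec}(y)\ne0$. Then $c=\mathrm{sign}(z)$ is a codeword, and $1-s_jc_j\le2(1-s_jz_j)$ gives $\langle s,c\rangle\ge(1-2\beta)n$. Therefore
$$\mathrm{Dec}(y)=\sum_{c\in\mathcal C}\mathrm{key}(c)\,\Psi(\langle\sigma(y),c\rangle/n),$$
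with at most one term active at each point. The Lipschitz bound follows. If $\|y-c\|^2\le\beta n/16$, then $s$ and $c$ differ in at most $\beta n/4$ places, which completes (b). ∎

Introduce a variable $w_g$ for each gate, and write $v=(y,w)$. Let $w_{\rm out}$ denote the variables of the output gates.

**Proposition 6.** *There are $K=O(\lambda)$, $B=n^{O(1)}$ and a polynomial $P(v)$, of degree $O(\log^2n)$ and absolute coefficient sum $e^{O(\log^2n)}$, with the following properties. For $x\in[-\pi,\pi]^\lambda$ and $c\in[-1,1]^n$, let*
$$E=\|x-w_{\rm out}\|^2+P(v)-\tfrac Kn\langle c,y\rangle.$$

*(a) If $|v_j|=\|v\|_\infty\ge5$, then $\mathrm{sign}(v_j)\,\partial_{v_j}E\ge1$.*

*(b) If $c\in\mathcal C$, $\|v\|_\infty<5$, $\|\nabla_yE\|\le3/\sqrt n$ and $\|\nabla_wE\|\le3/B$, then $\|w_{\rm out}-\mathrm{key}(c)\|_\infty\le1/10$.*

*Proof.* Let $\phi_g(v)$ be gate $g$ applied to the variables of its inputs. Start from
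$$\tfrac K{2n}\|y\|^2+M\sum_g(w_g-\phi_g(v))^2+\sum_j(v_j/4)^{2q},$$
where $M$ and $B$ are large powers of $n$. Obtain $P$ by replacing the middle term with a polynomial whose gradient is within $1/(Bn)$ of it on $\|v\|_\infty\le5$. Then take $q$ to be a large multiple of $\log^2n$.

For $r=\|v\|_\infty\ge5$, the last sum has derivative of size at least $r^{q/4}$ at a largest coordinate. The other terms contribute at most $r^{O(\log^2n)}$. This proves (a).

For (b), we may use the exact middle term, at the price of replacing 3 by 4. Put $m_g=2M(w_g-\phi_g)$, and let $\psi(r)$ be the derivative of $(r/4)^{2q}$. It is $n^{-\omega(1)}$ on $[-3,3]$. Then
$$\partial_{w_g}E=m_g+\psi(w_g)-\sum_{g'}m_{g'}\partial_{w_g}\phi_{g'}+\partial_{w_g}\|x-w_{\rm out}\|^2.\tag{5}$$
If $|w_g|>2$, the first two terms have the same sign. So in all cases $|m_g|\le O(1)+O(1)\sum_{g'\text{ reads }g}|m_{g'}|$.

Bounded fan-in and logarithmic depth give $|m_g|\le n^{O(1)}$, independently of $M$. Hence $w$ is within $n^{O(1)}/M$ of the true gate values at $y$. Equations (5) are then the backpropagation equations for $\|x-\mathrm{Dec}(y)\|^2$, with adjoints $-m_g$ and errors $n^{O(1)}(1/M+1/B)$. For large $M$ and $B$, this gives
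$$\big\|\tfrac Kn(y-c)+\psi(y)+\nabla_y\|x-\mathrm{Dec}(y)\|^2\big\|\le5/\sqrt n.$$
The last gradient has norm $O(\lambda/\sqrt n)$. Each $\psi(y_j)$ is either $n^{-\omega(1)}$ or has the sign of $y_j-c_j$. Thus $\|y-c\|=O(\lambda\sqrt n/K)$. Taking $K$ to be a large multiple of $\lambda$, Proposition 5(b) finishes the proof. ∎

### 6.2 The corridor

Fix a public $c_0\in\mathcal C$. Draw $c_1,\dots,c_R$ independently and uniformly from $\mathcal C$, and put $u_k=\mathrm{key}(c_k)$. There are three groups of angles, all taken in $(-\pi,\pi]$.

*A counter* $z_0,\dots,z_J$, with $J=\lceil\log_2(R+4)\rceil$. Let $\delta_i$ be $z_{i-1}-2z_i$ reduced to $(-\pi,\pi]$. Where all $|\delta_i|<\pi$, define
$$t=2^Jz_J+\sum_i2^{i-1}\delta_i\pmod{2^{J+1}\pi}.$$
Locally, $t-z_0$ is constant. The direction $(1,\frac12,\frac14,\dots)$ has norm below 2, fixes $\delta$, and increases $t$ at unit rate.

*Two key registers* $x^0,x^1$, with $\lambda$ angles each. Superscripts are read modulo 2. The counter and key angles are called *fast*.

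*Two decoder registers* $v^0,v^1$, parametrized by $y_j=n\sin\vartheta_j$ and $w_g=Bn\sin\vartheta_g$. In each register put $\tilde y_j=y_j\prod_{i\ne j}\cos^2(\vartheta_i/2)$, with the product over its $y$-angles. In the product state with qubits $\cos\frac{\vartheta_j}2|0\rangle+\sin\frac{\vartheta_j}2|1\rangle$, the quantity $\frac Kn\langle c,\tilde y\rangle$ is the expectation of
$$K\sum_jc_j\big(|0^n\rangle\langle\mathbf e_j|+|\mathbf e_j\rangle\langle0^n|\big),\tag{6}$$
where $\mathbf e_j$ is the string with a single 1 in position $j$. This operator has norm at most $K\sqrt n$.

Let $b$ be an even regular bump that is nonincreasing on $[0,\infty)$, equals 1 on $[-\frac14,\frac14]$, and vanishes outside $(-\frac12,\frac12)$. On vectors, $b$ denotes the product over coordinates. Define
$$b_k=b(\delta)\,b(x^k-u_k),\qquad o_k=b(\delta/2)\,b\big((x^k-u_k)/2\big),\qquad o_{-1}=o_{R+1}=0.$$
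Both $b_k$ and $o_k$ vanish unless $\mathrm{sign}(x^k)=u_k$. Near any point with $b_k>0$, we have $o_k=1$.

Choose regular windows $\omega_k(t),\gamma_k(t)\in[0,1]$ for $0\le k\le R$:

- $\omega_k$ is supported in $|t-k|\le\frac58$. The sum $\sum_k\omega_k$ is at most 1, equals 1 on $[0,R]$, and is nondecreasing on $[-1,0]$.
- $\gamma_k$ is supported in $|t-k|<1$ and equals 1 on $|t-k|\le\frac34$.

The field acting on decoder register $r$ is
$$c^r=\sum_{k\equiv r}\gamma_k\big[1-(1-o_{k-1})(1-o_k)(1-o_{k+1})\big]c_k.$$

Let $A(\vartheta)$ be the probability that at least one of the independent variables $\mathrm{Bin}(\lambda,\sin^2(\vartheta_j/2))$, one per decoder angle, is at least $\lambda/8$. With $\Gamma$ a large multiple of $K$, set
$$\mathrm{Wall}=\Big(1-\sum_k\omega_kb_k\Big)+\sum_r\big(1-b(x^r/5)\big)+A,$$
$$F=250\,\Gamma R\cdot\mathrm{Wall}-\Gamma\,b(\delta/2)\,t+\sum_{r=0,1}\Big[\|x^r-w^r_{\rm out}\|^2+P(v^r)-\tfrac Kn\langle c^r,\tilde y^r\rangle\Big].$$
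To make $F$ smooth and periodic, the explicit factor $t$ is cut off between $[-1,R+1]$ and $[-2,R+2]$. Likewise, each coordinate of $x^r$ in the squared norm is cut off between $|x|=5/2$ and $|x|=3$.

The last sum is bounded everywhere by $e^{O(\log^3n)}\le R$, because $\varepsilon\le e^{-\log^4d}$. Hence $F\ge250\Gamma R\cdot\mathrm{Wall}-3\Gamma R$. We start at $x^0=u_0$ with all other angles zero. There $\mathrm{Wall}=0$ and $F\le R$, so the initial gap is at most $4\Gamma R$.

**Proposition 7.** *If $F\le\min F+105\Gamma R$, $\|\nabla_{z,x}F\|\le1/4$ and $\|\nabla_\vartheta F\|\le\sqrt n$, then $\mathrm{sign}(x^R)=u_R$.*

*Proof.* The first condition gives $\mathrm{Wall}<1/2$, and each term of Wall is nonnegative. So some $\omega_jb_j>0$, all $|x^r_i|<5/2$, and all $|\vartheta_i|<\pi/3$. Near the point, the cutoffs are inactive and $o_j=1$. Any $k$ with $|t-k|\le1$ has $|k-j|\le1$, so $c^r=\sum_{k\equiv r}\gamma_kc_k$ there.

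In the coordinates $v$, we have $\|\nabla_yF\|\le2/\sqrt n$ and $\|\nabla_wF\|\le2/B$. The derivative $\partial_{v_i}A$ has the sign of $v_i$. By (6) and the PSR, replacing $\tilde y$ with $y$ changes each partial derivative of $F$ in $v$ by $O(K/\sqrt n)=o(1)$. Proposition 6(a) therefore gives $\|v^r\|_\infty<5$.

Now all $|\vartheta_i|=O(1/n)$. So $\Gamma R\|\nabla A\|=n^{-\Omega(\lambda)}$, and the Jacobian of $\tilde y-y$ has norm $O(1/n)$. For every $k$ with $|t-k|\le3/4$, Proposition 6(b) thus gives $\|w^k_{\rm out}-u_k\|_\infty\le1/10$.

The derivative of Wall in $x^k_i$ is zero or has the sign of $x^k_i-u_{k,i}$. Hence $|x^k_i-u_{k,i}|\le\frac18+\frac1{10}<\frac14$, and $b_k=b(\delta)$ for all these $k$.

Suppose $t\le R$. Along the counter direction, Wall has derivative $-b(\delta)(\sum_k\omega_k)'\le0$. So $F$ has derivative at most $-\Gamma+O(K)\le-1$, which contradicts the gradient bound. Thus $t>R$, forcing $j=R$ and $b_R>0$. ∎

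### 6.3 Realization as a PQC

*Commuting generators.* Let each decoder angle rotate $\lambda$ qubits as above, giving a state $|\vartheta\rangle$. Monomials in the $\sin\vartheta_j$ are expectations of products of Pauli $X$ operators, and $A$ is the expectation of a projector. Together with (6), this gives
$$F=\langle\vartheta|\mathcal F(\xi)|\vartheta\rangle,$$
where $\xi$ lists the $\nu=O(\lambda)$ fast angles and $\mathcal F(\xi)$ is Hermitian.

For some $N=R\lambda^{O(1)}$ with $N\ge5\Gamma R$, the function $\mathcal F/N$ has norm at most 1 and is regular in each angle separately. By the Fourier decay above, it is within $e^{-\Omega(\lambda^2)}$ in $C^1$ of a trigonometric polynomial of degree $p_0=\lambda^4$ in each angle.

Give each fast angle a register indexed by $2(\nu+1)p_0+1$ equally spaced points of the circle, with Fourier basis $|k\rangle$. Let $|\xi;m\rangle$ be the normalized state $\bigotimes_i\sum_{|k|\le m}e^{-ik\xi_i}|k\rangle$. For $\|l\|_\infty\le p_0$, multiplication by the character of frequency $l$ shifts $|k\rangle$ to $|k+l\rangle$. Its matrix element from $|\xi;\nu p_0\rangle$ to $|\xi;(\nu+1)p_0\rangle$ is therefore $\kappa_0e^{i\langle l,\xi\rangle}$, where
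$$\kappa_0=\Big(\frac{2\nu p_0+1}{2(\nu+1)p_0+1}\Big)^{\nu/2}\ge\frac12.$$
Take the state and observable
$$\tfrac1{\sqrt2}\big(|0\rangle|\xi;\nu p_0\rangle+|1\rangle|\xi;(\nu+1)p_0\rangle\big)|\vartheta\rangle,\qquad H_0=X\otimes\sum_{\xi'\in\text{grid}}|\xi'\rangle\langle\xi'|\otimes\mathcal F(\xi')/N.$$
The expectation $F_0$ equals $\kappa_0F/N$ up to $e^{-\Omega(\lambda^2)}$ in $C^1$. Up to a global phase, the state is $e^{-i\sum_j\theta_jN_j}\psi_0$, where $\theta=(\xi,\vartheta)$. The $N_j$ are known commuting operators with spectra in $\{0,\dots,p\}$, and $p=\lambda^{O(1)}$.

*Independent Pauli rotations.* Replace angle $j$ by a block of angles $\theta_{j,1},\dots,\theta_{j,p}$, each driving a $Z$-rotation on its own qubit. Encode each joint eigencomponent of $\psi_0$ as the product of Dicke states with the corresponding weights. After the rotations, apply a fixed isometry that undoes this encoding and sends the orthogonal complement to a subspace where the observable is zero.

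The resulting expectation $F_1$ is symmetric within each block, and all its partial derivatives are at most 1 in modulus. It equals $F_0$ when the angles in each block agree. To enforce agreement, define
$$S=1-\prod_j\Big(1-\tfrac12\operatorname*{avg}_{a\ne b}\sin^2\tfrac{\theta_{j,a}-\theta_{j,b}}2\Big).$$
This is the expectation of $I-\bigotimes_j\operatorname{avg}_{a\ne b}\frac{I+\mathrm{SWAP}_{ab}}2$ when the same rotations act on $|+\rangle$ states. Let a control qubit select between the two preparations. This realizes
$$f=(S+\kappa F_1)/4$$
with an observable $H_1$ of norm at most $1/2$. Here $\kappa$ is a small constant times $p^{-4}$. With one more qubit in $|0\rangle$, the Hermitian unitary $H=Z\otimes H_1+X\otimes\sqrt{I-H_1^2}$ gives the same $f$.

Let $D_j$ be the circular diameter of block $j$, and put $D^2=\sum_jD_j^2$. Let $\bar\theta_j$ be the mean of the block, using representatives within $D_j$ of its first angle. Then $S=\Omega(\min\{1,D^2/p^2\})$.

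Average the blocks one at a time. By symmetry, the first-order Taylor terms at each block mean cancel, so
$$|F_1(\theta)-F_0(\bar\theta)|\le\min\{2,\,2p^2D^2\}.\tag{7}$$
Thus $4f\ge S/2+\kappa F_0(\bar\theta)$ and $4f^*=\kappa\min F_0$. The number $\Delta=5\kappa\kappa_0\Gamma R/(4N)\le\kappa/4$ bounds the initial gap. If $f-f^*\le20\Delta$, then
$$F(\bar\theta)\le\min F+105\Gamma R,\qquad S\le40\kappa,\qquad D\le1.$$

At such a point, let $a$ and $b$ index the largest and smallest angles of block $j$. Then $\partial_aS-\partial_bS=\Omega(D_j/p^2)$, while symmetry gives $|\partial_aF_1-\partial_bF_1|\le2D_j$. Hence $D_j=O(p^2\|\nabla f\|_\infty)$.

Also $\sum_a\partial_{j,a}S=0$. The argument for (7), applied to the symmetric function $\sum_a\partial_{j,a}F_1$, gives
$$\sum_a\partial_{j,a}f=\tfrac\kappa4\big(\partial_jF_0(\bar\theta)+O(p^3D^2)\big).\tag{8}$$

*Scaling.* Finally, replace the rotation for each copy of a fast angle by $n$ consecutive rotations with independent parameters. This multiplies that part of the gradient norm by $\sqrt n$. There are now $n\lambda^{O(1)}$ parameters. Choose $n$ so that this is at most $d$, and pad with idle rotations.

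If $f-f^*\le20\Delta$ and $\|\nabla f\|\le4\varepsilon$, then (8) gives, up to negligible terms,
$$\|\nabla_{z,x}F(\bar\theta)\|\le R\lambda^{O(1)}(\varepsilon/\sqrt n+d^2\varepsilon^2),\qquad\|\nabla_\vartheta F(\bar\theta)\|\le R\lambda^{O(1)}(\varepsilon+d^2\varepsilon^2).$$
Choose the exponent in $R$ so that Proposition 7 applies. By Markov's inequality, **a stable $\varepsilon$-stationary point reveals $u_R$ with probability at least $1-\frac1{10}-\frac1{16}>0.8$.**

### 6.4 Counting the uses of $H$

We combine the polynomial method [18] with the hybrid method [19], in the round-by-round form used in [20, 9].

Define $H^{(k)}$ by setting $b_j=o_j=0$ for all $j>k$. Both $H$ and $H^{(k)}$ are block-diagonal in the grid position $\xi'$, apart from blocks that contain no hidden data. They differ only at positions where $\mathrm{sign}(x^j)=u_j$ for some $j>k$. Moreover,
$$H_1^{(k)}=H'+H''(c_{k+1}),$$
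where $H'$ and the linear map $H''$ depend only on $c_0,\dots,c_k$. Here $\|H'\|\le1/2$, and (6) gives $\|H''(c_{k+1})\|\le\chi:=K\sqrt n/R$.

Let $Q$ be a small constant times $n/\chi$, rounded down. Take an algorithm with $RQ$ queries and defer its measurements. In the *hybrid run*, the $Q$ queries of round $k=0,\dots,R-1$ go to $H^{(k)}$.

Condition on $c_0,\dots,c_k$, which fixes the state entering round $k$. Replace $H''$ by $sH''$ for complex $|s|\le2$. The power series for $\sqrt{I-H_1^2}$ is $O(1)$-Lipschitz on operators of norm at most $3/4$. So each query has norm $1+O(\chi)$, and any state $\psi$ in this round is analytic in $s$ with norm $e^{O(Q\chi)}$.

By Cauchy's estimates, at $s=1$ the state $\psi$ is within $e^{O(Q\chi)}2^{1-n/40}\le2^{-\lambda}$ of a vector $\psi'$ that is a polynomial of degree at most $n/40$ in $c_{k+1}$.

Let $\{\Pi_u\}$ be any fixed mutually orthogonal projectors indexed by keys. Each $\|\Pi_u\psi'\|^2$ has degree at most $n/20$. Proposition 5(a) therefore gives
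$$\mathbb E\|\Pi_{u_{k+1}}\psi'\|^2=2^{-\lambda}\sum_u\mathbb E\|\Pi_u\psi'\|^2\le4\cdot2^{-\lambda}.$$
Hence $\mathbb E\|\Pi_{u_j}\psi\|^2\le10\cdot2^{-\lambda}$ for $j=k+1$. The same bound holds for $j>k+1$, by independence.

Apply this to the projectors onto the sign patterns of $x^j$. Telescoping over queries, the real and hybrid final states differ in expected norm by at most
$$2RQ\sqrt{10R\,2^{-\lambda}}=o(1).$$
Applied to the final measurement, the same bound shows that the hybrid run outputs $u_R$ with probability $o(1)$. So the real run does too.

An algorithm with stable $\varepsilon$-stationary output and at most $RQ/2$ expected queries could be stopped after $RQ$ queries. It would still find $u_R$ with probability at least $0.3$, a contradiction. Since
$$RQ=\tilde\Omega(R^2\sqrt n)=\tilde\Omega(d^{3/2}/\varepsilon^2),$$
the second claim of Theorem 2 follows.

For the first claim, let $d_0$ be a large fixed power of $\lambda$, and put $m=\lfloor d/d_0\rfloor$ and $\varepsilon_0=\varepsilon/\sqrt m$. Decrease $c_*$ so that $d_0\le\sqrt d$. Then $\log(1/\varepsilon_0)=\Theta(\lambda)$, so $(d_0,\varepsilon_0)$ lies in the range just treated.

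Replace each parameter of that instance by a sum of $m$ parameters, and pad to $d$. Gradient norms are multiplied by $\sqrt m$, so an $\varepsilon$-stationary point of the new instance gives an $\varepsilon_0$-stationary point of the old one with the same value. This requires $\tilde\Omega(\varepsilon_0^{-2})=\tilde\Omega(d/\varepsilon^2)$ queries. ∎

## 7. Conclusions

We reduced the worst-case number of passes for training a PQC to $\tilde O(\min\{d^{5/4}\varepsilon^{-5/2},d^{3/2}\varepsilon^{-2}\})$, and showed that this is optimal for stable algorithms at high precision. The gain uses coherence across passes, so CSD asks more of the hardware than SSD does.

Two questions remain open. At constant $\varepsilon$, our bounds leave a gap between $d$ and $d^{5/4}$. We also do not know whether Theorem 2 holds without stability.

## References

1. S. Pramanik, M. G. Chandra. Stochastic Shadow Descent: Training parametrized quantum circuits with shadows of gradients. arXiv:2511.12168.
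2. A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA 2019; arXiv:1711.00465.
3. S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 2005.
4. A. Harrow, J. Napp. Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms. arXiv:1901.05374.
5. Z. Ding, T. Ko, J. Yao, L. Lin, X. Li. Random coordinate descent: a simple alternative for optimizing parameterized quantum circuits. arXiv:2311.00088.
6. B. Coyle, S. Raj, V. Umathe, E. A. Cherrat, E. Kashefi. Adaptive directional gradients for parameterised quantum circuits. arXiv:2606.09734.
7. L. M. Nguyen, S. Mukherjee, D. T. Phan. Breaking the shot-noise barrier: Cached recycled variance-reduced gradients for quantum optimization. arXiv:2609.38800.
8. A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS 2023.
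9. C. Zhang, T. Li. Quantum lower bounds for finding stationary points of nonconvex functions. arXiv:2212.03906.
10. A. Wesołowski, J. Eisert, L. Pira. Speed limits for coherent quantum learning. arXiv:2612.15679.
11. G. Verdon, J. Pye, M. Broughton. A universal training algorithm for quantum deep learning. arXiv:1806.09729.
12. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
13. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.
14. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
15. R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.
16. K. Oshio, K. Wada, N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. Preprint, 2025.
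17. M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory 42, 1996.
18. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM 48, 2001.
19. C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1997.
20. A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS 2021.
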